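\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ru}{\overline{R}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\RB}{R_{\mathrm{Bayes}}}
\newcommand{\TV}{\mathrm{TV}}
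\newcommand{\KL}{\mathrm{KL}}

\title{A Sharp Threshold for the Universal Consistency\\ of Minimax Risk Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax risk classifiers (MRCs) minimize the largest error probability over the distributions whose feature expectations are within $\lambda_n$ of the averages of $n$ training samples. Their universal consistency has been studied for a polynomial number of features $D_n$ and $\lambda_n\gg\sqrt{(\log n)/n}$, so that the underlying distribution satisfies all the constraints. This paper shows that consistency is governed by $\Gamma_n(c)=(D_n/n)\exp(-cn\lambda_n^2)$. For rich features bounded by one, MRCs are strongly universally consistent if $\lambda_n\to0$ and $\Gamma_n(c)\to0$ for some $c<2$. They can be inconsistent whenever $\Gamma_n(c)\not\to0$ for some $c>2$. Thus no regularization is needed if $D_n=o(n)$, and the critical value for $D_n\gg n$ is $\sqrt{\log(D_n/n)/(2n)}$, for any number of classes. We also obtain performance guarantees that do not depend on the size of the learned parameters. Finally, we show that the published consistency theorem fails for random Fourier features on $\R^d$, and that consistency is recovered by restricting the uncertainty set to the training instances.
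\end{abstract}

\section{Introduction}

Robust approaches to supervised classification replace the unknown distribution of instance-label pairs by an uncertainty set built from training samples, and select the rule with the best worst-case performance. Such sets can be defined by Wasserstein distances \citep{Sha19} or by moment constraints \citep{Far16,Fat16}. The minimax risk classifiers (MRCs) of \citet{Maz20,MRG} combine moment constraints with the 0-1 loss and place no restriction on the classification rule. The size of their uncertainty set is given by a confidence vector $\blam$, which also acts as the weight of an L1 penalty.

Existing guarantees for MRCs are most informative when $\blam$ exceeds the estimation error of every moment. In other cases, Theorem~7 of \citet{MRG} multiplies the excess errors by the sizes of the learned parameters. The later bounds for minimax boosting also grow with the norm of the parameters \citep{Maz25}, and other subsequent work addresses computation \citep{Bon23,Bon25}. Theorem~8 of \citet{MRG} states that MRCs are strongly universally consistent using $D_n\to\infty$ bounded random features of a characteristic kernel, provided that the confidence vectors decrease to zero and their smallest components $\ul_n$ satisfy
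\begin{equation}\label{old}
\ul_n\sqrt{n/\log n}\to\infty,\qquad D_n=O(n^k)\ \text{ for some }k>0.
\end{equation}
These conditions place the underlying distribution in the uncertainty set. They exclude the confidence vectors of order $1/\sqrt n$ used in the experiments of that paper and, to our knowledge, they have not been weakened.

Penalties below the largest estimation error are better understood for the Lasso. With $D$ variables and $s$-sparse targets, $\log D$ can be replaced by $\log(D/s)$ under conditions on the design \citep{BLT18}, and there is a sharp transition at that level \citep{Bel18}. A level of order $\sqrt{\log(D/n)/n}$ also separates the regimes studied by \citet{Lec26}. These results concern least squares. Universal consistency requires handling the 0-1 loss with arbitrary distributions and arbitrarily dependent features.

This paper determines how small the confidence vectors of MRCs can be. Its main results are the following.
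\begin{itemize}
\item We show that uncertainty sets contain a distribution near the underlying one in total variation long before they contain the underlying distribution itself (Section~\ref{sec-sets}). This fact gives performance bounds and generalization bounds that do not involve the learned parameters (Sections~\ref{sec-bounds} and~\ref{sec-gen}).
\item We prove strong universal consistency for features bounded by $C$ with \eqref{old} replaced by
\[
(D_n/n)\exp(-cn\ul_n^2/C^2)\to0\quad\text{for some }c<2
\]
(Section~\ref{sec-cons}). We also show that the constant $2$ is optimal (Section~\ref{sec-sharp}).
\item We show that a characteristic kernel is not enough for consistency: Theorem~8 of \citet{MRG} fails for the Gaussian kernel on $\R^d$. Its conclusions hold for continuous features on compact sets. On general sets we prove consistency for the two variants of MRCs that use only the training instances (Section~\ref{sec-cons}).
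\end{itemize}

The main construction adapts two ideas from discrepancy theory: bounding the entropy of rounded sums \citep{Bec81,Spe85}, and freezing the constraints that become nearly tight \citep{Lov15}. It also uses the principle that conditioning independent samples on little information barely changes their marginals \citep{Csi84}.

\emph{Notation:} $v^{(j)}$ is the $j$-th component of a vector $\mathbf v$; $|\cdot|$, $\preceq$, and $\prec$ act on vectors by components; $(\cdot)_+$ is the positive part; $\one$ is a vector of ones and $\mathbf e_y$ a standard basis vector; $\otimes$ and $\odot$ are the Kronecker and Hadamard products; $\TV(\p,\q)=\sup_S|\p(S)-\q(S)|$; and $\KL$, $H$, and $I$ are relative entropy, entropy, and mutual information. The symbols $A$ and $A_c$ stand for an absolute constant and a constant that depends only on $c$, and their values may change between occurrences.

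\section{Minimax risk classifiers}

This section recalls the classification problem and the three forms of MRCs described by \citet{MRG}.

\subsection{Problem formulation}

Let $\X$ be a Borel subset of $\R^d$ and $\Y=\{1,\ldots,K\}$ with $K\ge2$. A classification rule $\h$ is a Borel map that assigns label $y$ to instance $x$ with probability $\h(y|x)$. Its expected 0-1 loss under a distribution $\p$ on $\X\times\Y$ is $\ell(\h,\p)=\E_\p\{1-\h(y|x)\}$. The training samples $(x_1,y_1),\ldots,(x_n,y_n)$ are independent draws from $\p^*$, and $\p^n$ is their empirical distribution. The error probability of $\h$ is $R(\h)=\ell(\h,\p^*)$, and its minimum over all rules is $\RB$.

A feature mapping is a Borel function $\Phi:\X\times\Y\to[-C,C]^m$. We write $\btau=\E_{\p^n}\Phi$ and $\btau_\infty=\E_{\p^*}\Phi$. A confidence vector $\blam\succeq\zero$ defines the uncertainty set and performance bounds
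\[
\U=\{\p:\ |\E_\p\Phi-\btau|\preceq\blam\},\qquad
\Ru(\U,\h)=\sup_{\p\in\U}\ell(\h,\p),\qquad \Rl(\U,\h)=\inf_{\p\in\U}\ell(\h,\p).
\]
The usual feature mappings are built from scalar features $\psi_j:\X\to[-C,C]$, with $C\ge1$, as
\begin{equation}\label{onehot}
\Phi(x,y)=\mathbf e_y\otimes[1,\psi_1(x),\ldots,\psi_D(x)]^\T,\qquad m=K(D+1).
\end{equation}
The $\psi_j$ are \emph{random features} of a kernel $k$ if $\psi_j=\psi_{v_j}$ for i.i.d.\ variables $v_j$ independent of the training samples, where $\psi_v(x)$ is jointly measurable and $\E_v\{\psi_v(x)\psi_v(x')\}=k(x,x')$. The kernel is \emph{characteristic} if the only finite signed measure $\sigma$ with $\sigma(\X)=0$ and $\int k(x,\cdot)\,d\sigma(x)=0$ is $\sigma=0$.

\subsection{Three forms of MRCs}

For $\mathbf s\in\R^K$, let
\[
\varphi(\mathbf s)=\max_{\emptyset\ne\mathcal C\subseteq\Y}\frac{\sum_{y\in\mathcal C}s^{(y)}-1}{|\mathcal C|}.
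\]
We have $\varphi(\mathbf s)\le a$ if and only if $\sum_y(s^{(y)}-a)_+\le1$, so $\varphi(\mathbf s)$ is the only $a$ at which this sum equals one. The function $\varphi$ vanishes at probability vectors and is $1$-Lipschitz for $\|\cdot\|_\infty$. For $\bmu\in\R^m$, we write $\varphi(\bmu,x)=\varphi(\Phi(x,\cdot)^\T\bmu)$ and
\[
\h_{\bmu}(y|x)=\big(\Phi(x,y)^\T\bmu-\varphi(\bmu,x)\big)_+,\qquad L_{\bmu}(x,y)=1-\Phi(x,y)^\T\bmu+\varphi(\bmu,x).
\]
Then $\h_{\bmu}$ is a classification rule and $0\le1-\h_{\bmu}(y|x)\le L_{\bmu}(x,y)$.

\begin{definition}
An MRC $\h$ with minimax risk $\Ru$ takes one of the following forms.
\begin{itemize}
\item \emph{Full}: $\h$ is any rule that minimizes $\Ru(\U,\h)$, and $\Ru$ is the minimum.\footnote{A minimizer exists if $\blam\succ\zero$ \citep[Theorem~2]{MRG}. In any case, Theorems~\ref{th-cons} and~\ref{th-sharp} also hold, with the same proofs, for rules within $o(1)$ of the infimum.}
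\item \emph{Reduced}: $\bmu$ minimizes $1-\btau^\T\bmu+\max_{i\le n}\varphi(\bmu,x_i)+\blam^\T|\bmu|$, and $\Ru$ is the minimum. With $\nu=\max_{i\le n}\varphi(\bmu,x_i)$, the vector $\h(\cdot|x)$ is proportional to $(\Phi(x,\cdot)^\T\bmu-\nu)_+$, and it is uniform if the latter vanishes.
\item \emph{Fixed-marginal}: $\bmu$ minimizes $\E_{\p^n}L_{\bmu}+\blam^\T|\bmu|$, $\Ru$ is the minimum, and $\h=\h_{\bmu}$.
\end{itemize}
The deterministic MRC $\h^{\mathrm d}$ assigns to $x$ a label that maximizes $\h(\cdot|x)$.
\end{definition}

By Theorems~2 and~3 of \citet{MRG}, the last two minima are the minimax risks against two subsets of $\U$: the distributions supported on the training instances, and those whose marginal on $\X$ is the empirical one. The reduced form is the one used in their experiments, and the fixed-marginal form corresponds to the methods of \citet{Far16} and \citet{Fat16}. For every $\bmu$ we have
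\begin{equation}\label{order}
\Ru_{\text{fixed}}\le\Ru_{\text{reduced}}\le\Ru_{\text{full}}\le\Ru(\U,\h_{\bmu})\le1-\btau^\T\bmu+\sup_{x\in\X}\varphi(\bmu,x)+\blam^\T|\bmu|.
\end{equation}
The approximation ability of $\Phi$ is measured by
\[
R_{\Phi,\blam}=\inf_{\bmu}\ 1-\btau_\infty^\T\bmu+\sup_{x\in\X}\varphi(\bmu,x)+\blam^\T|\bmu|\ \ge\ \RB,
\]
and $R_\Phi=R_{\Phi,\zero}$ is called the smallest minimax risk.

\section{Uncertainty sets that approach the underlying distribution}\label{sec-sets}

This section shows that many empirical moments can be matched by a small perturbation of the sampling distribution. We allow samples that are not identically distributed, so that the result also applies to the labels given the instances.

\begin{theorem}\label{th-match}
Let $z_1,\ldots,z_n$ be independent, with distributions $\p_1,\ldots,\p_n$ on standard Borel spaces. Let $\Phi_1,\ldots,\Phi_n$ be Borel functions with values in $\R^m$ such that each component of each $\Phi_i$ ranges in an interval of length $w>0$. If $0<c<2$ and $b\ge w/\sqrt n$, there are distributions $\q_1,\ldots,\q_n$, depending on $z_1,\ldots,z_n$, such that
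\begin{equation}\label{match}
\Big\|\frac1n\sum_{i=1}^n\big(\Phi_i(z_i)-\E_{\q_i}\Phi_i\big)\Big\|_\infty\le b
\end{equation}
with probability one, and
\begin{equation}\label{close}
\E\Big\{\frac1n\sum_{i=1}^n\TV(\q_i,\p_i)\Big\}\le A_c\Big(\frac mn\,e^{-cnb^2/w^2}\Big)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap-match}.
\end{proof}

By Hoeffding's inequality, the choice $\q_i=\p_i$ violates on average at most $2me^{-2nb^2/w^2}$ of the $m$ constraints in \eqref{match}. A union bound needs this number to be small compared with one. Up to an arbitrarily small loss in the exponent, Theorem~\ref{th-match} only needs it to be small compared with $n$.

\section{Performance guarantees}

This section first gives finite-sample guarantees. It then establishes universal consistency and shows that the condition obtained is sharp. The finite-sample results are stated in terms of
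\[
\Theta_c(b)=\Big(\frac mn\,e^{-cnb^2/C^2}\Big)^{1/2}.
\]

\subsection{Performance bounds for small confidence vectors}\label{sec-bounds}

The largest amount by which the performance bounds fail, over all classification rules, is\footnote{The proofs bound $\varepsilon(\blam)$ by measurable quantities, so probabilities and expectations involving it can be read as outer ones.}
\[
\varepsilon(\blam)=\sup_{\h}\ \max\big\{0,\ R(\h)-\Ru(\U,\h),\ \Rl(\U,\h)-R(\h)\big\}.
\]

\begin{theorem}\label{th-bounds}
For any feature mapping and any underlying distribution, with probability at least $1-\delta$ we have, for all $\blam\succeq\zero$,
\begin{equation}\label{b-vc}
\varepsilon(\blam)\le\varepsilon(\zero)\le A\sqrt{\frac mn}+\sqrt{\frac{\log1/\delta}{2n}}.
\end{equation}
In addition, for any $b\ge0$ and $0<c<1/2$,
\begin{equation}\label{b-exp}
\E\{\varepsilon(b\one)\}\le A_c\,\Theta_c(b).
\end{equation}
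\end{theorem}
\begin{proof}
See Appendix~\ref{ap-bounds}.
\end{proof}

The corresponding correction in Theorem~7 of \citet{MRG} is $(|\btau_\infty-\btau|-\blam)^\T|\bmu|$, where $\bmu$ is the learned parameter. That parameter can be arbitrarily large if $\blam$ is small and the features are nearly collinear. The bounds above do not depend on it, and they hold at once for all rules, including deterministic MRCs. Since $\varepsilon$ is nonincreasing, \eqref{b-exp} also covers data-dependent vectors $\blam\succeq b\one$.

\subsection{Generalization bounds with respect to the Bayes risk}\label{sec-gen}

When MRCs are compared with the Bayes rule, the exponent can be made four times larger.

\begin{theorem}\label{th-gen}
Let $\Phi$ be as in \eqref{onehot}, let $\blam\succeq\ul\one$ be non-random with $\ul\ge0$, and let $\h$ be a full MRC. For any $0<c<2$ and any underlying distribution,
\[
\E\{R(\h)\}-\RB\le A_c\big(R_{\Phi,\blam}-\RB+\Theta_c(\ul)\big).
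\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap-gen}.
\end{proof}

The gain comes from applying Theorem~\ref{th-match} only to the labels. Given the instance, each component of \eqref{onehot} ranges in an interval of length $C$ instead of $2C$.

\subsection{Universal consistency}\label{sec-cons}

Let $\psi_1,\psi_2,\ldots$ be scalar features bounded by $C\ge1$, either fixed or drawn independently of the training samples. Let $\Phi_n$ be given by \eqref{onehot} with the first $D_n$ features, where $D_n\to\infty$ is non-random. The confidence vectors $\blam_n$ may depend on the data. We assume that, with probability one, $\|\blam_n\|_\infty\to0$ and $\blam_n\succeq\ul_n\one$ for a non-random sequence $\ul_n\ge0$. We define
\[
\Gamma_n(c)=\frac{D_n}{n}\exp\Big(-\frac{c\,n\ul_n^2}{C^2}\Big).
\]
The following is the main result of the paper.

\begin{theorem}\label{th-cons}
For $n=1,2,\ldots$, let $\h_n$ be an MRC for $\Phi_n$ and $\blam_n$, with minimax risk $\Ru_n$. Let $\p^*$ be any underlying distribution, and assume one of the following conditions.
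\begin{itemize}
\item[(F1)] The MRCs are of any of the three forms, and $R_{\Phi_n}\to\RB$ with probability one.
\item[(F2)] The MRCs are reduced, $D_n/\log n\to\infty$, and the $\psi_j$ are random features of a kernel whose reproducing kernel Hilbert space approximates uniformly on $\X$ every compactly supported continuous function on $\R^d$.
\item[(F3)] The MRCs are fixed-marginal, and the $\psi_j$ are random features of a characteristic kernel.
\end{itemize}
If
\begin{equation}\label{new}
\Gamma_n(c)\to0\quad\text{for some }0<c<2,
\end{equation}
then $R(\h_n)$, $R(\h_n^{\mathrm d})$, and $\Ru_n$ tend to $\RB$ with probability one.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap-cons}.
\end{proof}

The conditions in \eqref{old} imply $\Gamma_n(c)\to0$ for every $c>0$. Condition \eqref{new} also holds in the following cases.
\begin{itemize}
\item $D_n=o(n)$, with no lower bound on the confidence vectors. This case includes $\blam_n=\zero$ and the choice $\blam_n=\lambda_0\sqrt{\boldsymbol\upsilon/n}$ of \citet{MRG}, where $\boldsymbol\upsilon$ contains the sample variances.
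\item $D_n=O(n)$ and $\sqrt n\,\ul_n\to\infty$ at any rate.
\item $D_n/n\to\infty$ and $\ul_n\ge(1+\epsilon)\lambda_n^*$ for some $\epsilon>0$, where
\begin{equation}\label{critical}
\lambda_n^*=C\sqrt{\frac{\log(D_n/n)}{2n}}.
\end{equation}
This case allows any number of features with $\log D_n=o(n)$.
\end{itemize}

Condition (F1) is the first conclusion of Theorem~8 in \citet{MRG}, where it is asserted for all characteristic kernels. The next result confirms it for continuous features on compact sets and disproves it in general.

\begin{theorem}\label{th-feat}
\leavevmode
\begin{itemize}
\item[(a)] Let $\X$ be compact and the scalar features be continuous. If the span of $1,\psi_1,\psi_2,\ldots$ is dense in $C(\X)$, then $R_{\Phi_n}\to\RB$ for every $\p^*$. Such density holds with probability one for random features of a characteristic kernel.
\item[(b)] Let $\X=\R^d$, $K=2$, and $\psi_j(x)=\sqrt2\cos(\mathbf u_j^\T x+b_j)$ be the random features of a Gaussian kernel \citep{Rah07}. For any $\epsilon>0$ there is a distribution $\p^*$ with $\RB=0$ for which the following holds with probability one. For all $n$, $R_{\Phi_n}\ge1/2-\epsilon$, and every full MRC given by $\blam_n\succ\zero$ whose uncertainty set contains $\p^*$ has $R(\h_n)\ge1/2-\epsilon$.
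\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap-feat}.
\end{proof}

In case (b), the choices $D_n=n$ and $\blam_n=n^{-1/4}\one$ satisfy all the hypotheses of that Theorem~8. By Hoeffding's inequality, $\p^*$ then belongs to the uncertainty set for all large $n$ with probability one, so both conclusions of that theorem fail. The step of its proof that breaks down selects a second distribution in the intersection of a decreasing sequence of uncertainty sets, which need not be compact. Other failures of characteristic kernels on non-compact spaces are described by \citet{Sim23}.

The Gaussian kernel does have the approximation property in (F2) \citep{Sri11}. Hence reduced MRCs with these same features are strongly universally consistent on $\R^d$ under \eqref{new} and $D_n/\log n\to\infty$.

\subsection{Sharpness of the condition}\label{sec-sharp}

We next give a converse that applies to every pair of sequences $D_n$ and $\ul_n$ and to all three forms of MRCs.

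\begin{theorem}\label{th-sharp}
Let $K\ge2$, $C\ge1$, $D_n\to\infty$, and $\blam_n=\ul_n\one$ with $\ul_n\to0$. Suppose that $\limsup_n\Gamma_n(c)>0$ for some $c>2$. Then there are a compact set $\X\subset\R$, continuous features bounded by $C$ that together with $1$ span a dense subspace of $C(\X)$, and a distribution $\p^*$ such that, with probability one, every sequence of MRCs satisfies
\[
\liminf_n\Ru_n<\RB<\limsup_nR(\h_n).
\]
If $\limsup_n\Gamma_n(c)=\infty$, the features can be taken as random features of a continuous characteristic kernel.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap-sharp}.
\end{proof}

Consider the family of all continuous features on compact sets that are bounded by $C$ and have dense span. If $\ul_n=O(1/\sqrt n)$, Theorems~\ref{th-cons}--\ref{th-sharp} show that universal consistency holds throughout this family if and only if $D_n=o(n)$. If $D_n/n\to\infty$ and $\log D_n=o(n)$, it holds for $\ul_n=(1+\epsilon)\lambda_n^*$. It fails for $\ul_n=(1-\epsilon)\lambda_n^*$, even among random features of characteristic kernels.

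\section{Conclusion}

The guarantees of MRCs do not require an uncertainty set that contains the underlying distribution. A nearby distribution in total variation is enough, and the set contains one at much smaller confidence vectors. The resulting condition for strong universal consistency removes the need for regularization when $D_n=o(n)$, and gives the exact critical value \eqref{critical} when $D_n\gg n$. The results leave open the boundary exponent $c=2$. The converse concerns worst-case features and randomized rules, so particular kernels or deterministic MRCs may admit smaller confidence vectors.

\appendix

\section{Auxiliary lemmas}

The first lemma is a case of Lemma~11 in \citet{MRG}, for which we include a short proof.

\begin{lemma}\label{lem-dual}
If $\blam\succ\zero$ and $\h$ is any rule, there are $\bmu\in\R^m$ and $\nu\in\R$ such that $\h(y|x)\ge\Phi(x,y)^\T\bmu-\nu$ for all $(x,y)$, and $\Ru(\U,\h)=1-\btau^\T\bmu+\nu+\blam^\T|\bmu|$.
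\end{lemma}
\begin{proof}
The function $V(\mathbf s)=\sup\{\ell(\h,\p):|\E_\p\Phi-\mathbf s|\preceq\blam\}$ is concave and bounded on the convex set where the constraint is feasible. This set has $\btau$ in its interior, so $V$ has a supergradient $-\bmu$ at $\btau$. The point mass at $(x,y)$ is feasible for $\mathbf s=\Phi(x,y)+\blam\odot\operatorname{sign}(\bmu)$. Hence
\[
1-\h(y|x)\le V(\btau)-\Phi(x,y)^\T\bmu-\blam^\T|\bmu|+\btau^\T\bmu,
\]
and we take $\nu=V(\btau)-1+\btau^\T\bmu-\blam^\T|\bmu|$.
\end{proof}

We call such $\bmu,\nu$ the parameters of a full MRC. They satisfy $\sum_y(\Phi(x,y)^\T\bmu-\nu)_+\le1$, that is, $\varphi(\bmu,x)\le\nu$ for all $x$. Therefore, for all three forms, $\E_{\p^n}L_{\bmu}+\blam^\T|\bmu|\le\Ru$. Let
\[
F(b)=\min_{\bmu}\ \E_{\p^n}L_{\bmu}+b\|\bmu\|_1.
\]
If $\blam\succeq\ul\one\succ\zero$ and $0<\theta<1$, it follows that the parameter of any MRC satisfies
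\begin{equation}\label{slack}
(1-\theta)\,\ul\,\|\bmu\|_1\le\Ru-F(\theta\ul).
\end{equation}

Let $\tilde\p$ be the distribution that selects $i$ uniformly in $\{1,\ldots,n\}$ and pairs $x_i$ with a label drawn from $\p^*(\cdot|x_i)$. Its Bayes risk is $\tilde R=\frac1n\sum_i(1-\max_y\p^*(y|x_i))$, an average of i.i.d.\ variables with mean $\RB$.

\begin{lemma}\label{lem-F}
If $\Phi$ is as in \eqref{onehot}, $b\ge C/\sqrt n$, and $0<c<2$, then $\E\{F(b)\,|\,x_1,\ldots,x_n\}\ge\tilde R-A_c\Theta_c(b)$.
\end{lemma}
\begin{proof}
Given the instances, apply Theorem~\ref{th-match} with $z_i=y_i$, $\Phi_i=\Phi(x_i,\cdot)$, and $w=C$. Define $\q$ as $\tilde\p$, with $\q_i$ in place of $\p^*(\cdot|x_i)$. Since $\q$ and $\p^n$ have the same marginal on $\X$,
\[
\E_\q L_{\bmu}-\E_{\p^n}L_{\bmu}=(\btau-\E_\q\Phi)^\T\bmu\le b\|\bmu\|_1.
\]
Thus $\E_{\p^n}L_{\bmu}+b\|\bmu\|_1\ge\ell(\h_{\bmu},\q)\ge\tilde R-\TV(\q,\tilde\p)$ for all $\bmu$. The result follows from \eqref{close} and the convexity of $\TV$.
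\end{proof}

\section{Proof of Theorem~\ref{th-match}}\label{ap-match}

\begin{proof}
By scaling we take $w=1$, and we write $t=\sqrt n\,b\ge1$. Choose $\eta\in(0,1/2)$ such that $c'=2(1-2\eta)^2/(1+\eta)>c$. Let $J=\lceil at^2\rceil$, where $a\ge16/\eta^2$ is a constant that depends only on $\eta$ and is fixed below.

If $n<J$, take $\q_i=\p_i$ when this choice satisfies \eqref{match}, and the point masses at the $z_i$ otherwise. The second case has probability at most $2me^{-2t^2}\le2(m/n)Je^{-2t^2}\le A_c(m/n)e^{-ct^2}$. This gives \eqref{close}, because a probability is at most its square root.

Suppose now that $n\ge J$. In the first step we construct the $\q_i$ block by block. In the second step we bound the probability that a constraint becomes nearly tight, and in the third step we bound the information used by the construction.

\emph{First step.} Split $\{1,\ldots,n\}$ into nonempty blocks $I_1,\ldots,I_J$ of size at most $2n/J$. Let $\mathcal F_l$ be the $\sigma$-field generated by the first $l$ blocks, and
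\[
\mathbf W_l=\frac1{\sqrt n}\sum_{i\in I_l}\big(\Phi_i(z_i)-\E_{\p_i}\Phi_i\big),\qquad\sigma_l^2=\frac{|I_l|}{4n}\le\frac1{2J}.
\]
Then $\sum_l\sigma_l^2=1/4$. Each $W_l^{(j)}$ is independent of $\mathcal F_{l-1}$, has mean zero and variance at most $\sigma_l^2$, and satisfies
\begin{equation}\label{subg}
\Prob\{|W_l^{(j)}|\ge u\}\le2e^{-u^2/(2\sigma_l^2)}.
\end{equation}

Starting from $\mathbf S_0=\zero$, we proceed as follows for $l=1,\ldots,J$. Component $j$ is \emph{frozen} at step $l$ if $|S_{l'}^{(j)}|>(1-2\eta)t$ for some $l'<l$. Set $\delta_{l,j}=\eta t/J$ if $j$ is frozen and $\delta_{l,j}=\eta t$ otherwise. Let $Q_l^{(j)}$ be the integer nearest to $W_l^{(j)}/\delta_{l,j}$, with a fixed rule for ties, and define
\[
\mathbf X_l=\mathbf W_l-\E\{\mathbf W_l\,|\,\mathcal F_{l-1},\mathbf Q_l\},\qquad\mathbf S_l=\mathbf S_{l-1}+\mathbf X_l.
\]
For $i\in I_l$, let $\q_i$ be the conditional distribution of $z_i$ given $\mathcal F_{l-1}$ and $\mathbf Q_l$. This conditioning is elementary, since the past enters only through the set of frozen components and $\mathbf Q_l$ takes finitely many values. The vector inside the norm in \eqref{match} equals $\mathbf S_J/\sqrt n$.

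The variable $W_l^{(j)}$ and its conditional mean lie in the same closed interval of length $\delta_{l,j}$, so $|X_l^{(j)}|\le\delta_{l,j}$. When $|S_l^{(j)}|$ first exceeds $(1-2\eta)t$, it is therefore at most $(1-\eta)t$. The remaining steps change it by at most $\eta t$ in total. Hence $\|\mathbf S_J\|_\infty\le t$, which is \eqref{match}.

\emph{Second step.} Fix $j$ and condition on $\mathcal F_{l-1}$. The variable $X_l^{(j)}$ has mean zero, and its variance is at most that of $W_l^{(j)}$. We have $e^u\le1+u+u^2/2+\omega(u)$ for the even convex function $\omega(u)=|u|^3e^{|u|}/6$. If $|\theta|\le4t$, then $|\theta|\sigma_l\le\sqrt{8/a}\le1$. Convexity, the conditional Jensen inequality, and \eqref{subg} give
\[
\E\{\omega(\theta X_l^{(j)})\,|\,\mathcal F_{l-1}\}\le\E\{\omega(2\theta W_l^{(j)})\}\le A_0|\theta\sigma_l|^3
\]
for an absolute constant $A_0$. We fix $a$ so that $2A_0\sqrt{8/a}\le\eta$, and obtain
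\[
\E\{\exp(\theta X_l^{(j)})\,|\,\mathcal F_{l-1}\}\le\exp\big((1+\eta)\theta^2\sigma_l^2/2\big).
\]
Thus $\E\{\exp(\theta S_J^{(j)})\}\le\exp((1+\eta)\theta^2/8)$. Doob's maximal inequality with $\theta=\pm4(1-2\eta)t/(1+\eta)$ yields
\begin{equation}\label{frozen}
\Prob\{j\text{ is ever frozen}\}\le2e^{-c't^2}.
\end{equation}

\emph{Third step.} We again condition on $\mathcal F_{l-1}$, and omit it from the notation. The samples in block $l$ are independent with distributions $\p_i$, so
\begin{equation}\label{info}
\sum_{i\in I_l}\E\{\KL(\q_i\|\p_i)\}=\sum_{i\in I_l}I(z_i;\mathbf Q_l)\le I\big((z_i)_{i\in I_l};\mathbf Q_l\big)\le\sum_{j=1}^mH(Q_l^{(j)}).
\end{equation}
Comparing the distribution of an integer variable $Q$ with the one proportional to $e^{-2t^2|k|}$, $k\in\mathbb Z$, gives $H(Q)\le2t^2\E|Q|+4e^{-2t^2}$. In addition, $|Q_l^{(j)}|\le2|W_l^{(j)}|/\delta_{l,j}$, and $Q_l^{(j)}=0$ unless $|W_l^{(j)}|\ge\delta_{l,j}/2$. For a frozen component this gives $\E|Q_l^{(j)}|\le J/\eta$. For any other component, the Cauchy-Schwarz inequality, \eqref{subg}, and $\sigma_l^{-2}\ge32/\eta^2$ give
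\[
\E|Q_l^{(j)}|\le\frac{2\sqrt2\,\sigma_l}{\eta t}\exp\Big(-\frac{\eta^2t^2}{16\sigma_l^2}\Big)\le\frac2\eta e^{-2t^2}.
\]
We now average \eqref{info} over the past, use \eqref{frozen}, and sum over the blocks:
\[
\sum_{i=1}^n\E\{\KL(\q_i\|\p_i)\}\le mJ\Big(\frac{4t^2J}{\eta}e^{-c't^2}+\frac{4t^2}{\eta}e^{-2t^2}+4e^{-2t^2}\Big)\le A_c\,m\,e^{-ct^2}.
\]
The last inequality holds because $J\le2at^2$ and $c<c'<2$. Pinsker's and Jensen's inequalities then give \eqref{close}.
\end{proof}

\section{Proof of Theorem~\ref{th-bounds}}\label{ap-bounds}

\begin{proof}
Write $z=(x,y)$. Let $\Delta$ be the supremum of $|\p^n(S)-\p^*(S)|$ over the sets
\[
S=\{z:\ \Phi(z)\in\mathcal A,\ g(\Phi(z))\le0\},
\]
where $\mathcal A$ is an affine subspace of $\R^m$ and $g$ is an affine function. Affine subspaces and half-spaces each have VC dimension at most $m+1$, so these sets have VC dimension $O(m)$. Hence $\E\Delta\le A\sqrt{m/n}$ \citep[Theorem~8.3.23]{Ver18}. By the bounded differences inequality, $\Delta$ is at most the right hand side of \eqref{b-vc} with probability at least $1-\delta$. It is therefore enough to show that $\varepsilon(\zero)\le\Delta$.

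Let $\mathcal A$ be the affine hull of $\Phi(z_1),\ldots,\Phi(z_n)$ and $G=\Phi^{-1}(\mathcal A)$. For a Borel function $u$ with values in $[0,1]$, define
\[
V(\mathbf s)=\sup\{\E_\q u:\ \q\text{ finitely supported in }G,\ \E_\q\Phi=\mathbf s\}.
\]
This function is concave and bounded on the convex hull of $\Phi(G)$. The point $\btau$ lies in the relative interior of that hull, because it gives positive weight to every $\Phi(z_i)$. So there is an affine function $g\ge V$ with $g(\btau)=V(\btau)$. In particular, $g(\Phi(z))\ge u(z)\ge0$ on $G$. With $S_r=\{z\in G:g(\Phi(z))\le r\}$, and since $\p^n(G)=1$,
\[
\E_{\p^*}u\le\int_0^1(1-\p^*(S_r))\,dr\le\Delta+\int_0^1(1-\p^n(S_r))\,dr\le\Delta+\E_{\p^n}g(\Phi)=\Delta+V(\btau).
\]
The choices $u=1-\h$ and $u=\h$ give $\varepsilon(\zero)\le\Delta$.

For \eqref{b-exp}, if $b<2C/\sqrt n$, then $\Theta_c(b)\ge e^{-1}\sqrt{m/n}$ and the bound on $\E\Delta$ suffices. Otherwise, apply Theorem~\ref{th-match} with $\Phi_i=\Phi$, $w=2C$, and exponent $4c$. The distribution $\q=\frac1n\sum_i\q_i$ belongs to the uncertainty set given by $b\one$, so $\varepsilon(b\one)\le\TV(\q,\p^*)\le\frac1n\sum_i\TV(\q_i,\p^*)$.
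\end{proof}

\section{Proof of Theorem~\ref{th-gen}}\label{ap-gen}

\begin{proof}
Take $c'=(c+2)/2$ and $\theta=\sqrt{c/c'}$. Taking expectations in \eqref{order} gives $\E\Ru\le R_{\Phi,\blam}$. If $\theta\ul<C/\sqrt n$, then $\Theta_c(\ul)\ge e^{-1}\sqrt{m/n}$, and the result follows from $R(\h)\le\Ru+\varepsilon(\zero)$.

Otherwise, let $\bmu,\nu$ be the parameters of $\h$. Any $\p$ with $\|\E_\p\Phi-\btau\|_\infty\le2\ul$ satisfies
\[
\ell(\h,\p)\le1-\btau^\T\bmu+\nu+2\ul\|\bmu\|_1\le\Ru+\ul\|\bmu\|_1.
\]
Together with \eqref{slack}, this gives
\[
R(\h)\le\Ru+\frac{\Ru-F(\theta\ul)}{1-\theta}+\varepsilon(2\ul\one).
\]
Lemma~\ref{lem-F} gives $\E F(\theta\ul)\ge\RB-A_c\Theta_{c'}(\theta\ul)$, and Theorem~\ref{th-bounds} gives $\E\varepsilon(2\ul\one)\le A_c\Theta_{c/4}(2\ul)$. The result follows because $\Theta_{c'}(\theta\ul)=\Theta_{c/4}(2\ul)=\Theta_c(\ul)$.
\end{proof}

\section{Proof of Theorem~\ref{th-cons}}\label{ap-cons}

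\begin{proof}
The first step shows that $\limsup_n\Ru_n\le\RB$. The second step shows that the penalty of the learned parameters vanishes whenever regularization is needed, and the third step deduces that $R(\h_n)\le\Ru_n+o(1)$. Since $R(\h_n)\ge\RB$, both $R(\h_n)$ and $\Ru_n$ then tend to $\RB$. The label chosen by $\h_n^{\mathrm d}$ has probability at least $1/K$ under $\h_n$, so $R(\h_n^{\mathrm d})-\RB\le K(R(\h_n)-\RB)$ also tends to zero.

\emph{First step.} Fix $\epsilon>0$. Under (F1), condition on the features and choose, for some $\Phi_{n_0}$, a parameter with $1-\btau_\infty^\T\bmu+\sup_x\varphi(\bmu,x)\le\RB+\epsilon$. Padded with zeros, it is a parameter for $\Phi_n$ for all large $n$. Then \eqref{order} and the law of large numbers give $\limsup_n\Ru_n\le\RB+\epsilon$.

For (F2) and (F3), consider functions $g(x,y)$ such that each $g(\cdot,y)$ is a finite linear combination of $1$ and functions $k(\cdot,x')$. They can be written as $g(x,y)=a_y+\E_v\{\alpha_y(v)\psi_v(x)\}$ with $\alpha_y$ bounded. The functions
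\[
g_D(x,y)=a_y+\frac1D\sum_{j=1}^D\alpha_y(v_j)\psi_{v_j}(x)
\]
correspond to parameters whose L1 norm is bounded independently of $D$.

There is a continuous rule $\h_0$ on $\R^d$, constant outside a compact set, with $R(\h_0)\le\RB+\epsilon$. To obtain it, approximate a Bayes rule in $L^1(\p^*_x)$ by a compactly supported continuous function and project its values onto the simplex. Under (F2), we can choose $g$ uniformly within $\epsilon$ of $\h_0$. Hoeffding's inequality, a union bound, and $D_n/\log n\to\infty$ show that the probabilities of $\max_{i\le n,y}|g_{D_n}(x_i,y)-g(x_i,y)|>\epsilon$ are summable. Since $\varphi$ is $1$-Lipschitz and vanishes at $\h_0(\cdot|x)$, with probability one the reduced objective at $g_{D_n}$ is at most $\ell(\h_0,\p^n)+4\epsilon+o(1)$. Hence $\limsup_n\Ru_n\le\RB+5\epsilon$.

Under (F3), the span of $1$ and the functions $k(\cdot,x')$ is dense in $L^2(\p_x^*)$. Indeed, if $u$ is orthogonal to that span, the measure $u\,d\p_x^*$ vanishes because $k$ is characteristic. So we can choose $g$ with $\E_{\p^*}\|g(x,\cdot)-\h_0(\cdot|x)\|_\infty\le\epsilon$. By the law of large numbers, Fubini's theorem, and bounded convergence, $g_D\to g$ in $L^1(\p_x^*)$ with probability one. Given the features, the parameter of some fixed $g_D$ therefore has $\E_{\p^*}L_{\bmu}\le R(\h_0)+4\epsilon$. The law of large numbers again gives $\limsup_n\Ru_n\le\RB+5\epsilon$.

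\emph{Second step.} From now on we condition on the features. Write $t_n=\sqrt n\,\ul_n/C$, let $\mathcal N_1=\{n:D_n/n\le\sqrt{\Gamma_n(c)}\}$, and let $\mathcal N_2$ be its complement. Along $\mathcal N_1$ we have $D_n=o(n)$. Along $\mathcal N_2$ we have $e^{-ct_n^2}<\sqrt{\Gamma_n(c)}$, so that
\begin{equation}\label{regime}
t_n\to\infty,\qquad t_n^2=o(n),\qquad D_n\le ne^{2t_n^2}\ \text{ for large }n.
\end{equation}
We claim that the parameters $\bmu_n$ of $\h_n$ satisfy, with probability one,
\begin{equation}\label{vanish}
\ul_n\|\bmu_n\|_1\to0\quad\text{along }\mathcal N_2.
\end{equation}
Take $c'\in(c,2)$, $\theta=\sqrt{c/c'}$, and $b=\theta\ul_n$. By \eqref{slack} and the first step, it is enough to show that $\liminf F(b)\ge\RB$ along $\mathcal N_2$.

Let $n\in\mathcal N_2$ be large and condition on the instances. Let $F'$ be the minimum of $\E_{\p^n}L_{\bmu}+b\|\bmu\|_1$ over the compact set
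\[
\mathcal B=\{\bmu:\ \|\bmu\|_1\le1/b,\ \E_{\tilde\p}L_{\bmu}\le\log n\},
\]
which does not depend on the labels. Since $F'\ge F(b)$, Lemma~\ref{lem-F} with exponent $c'$ shows that the conditional mean of $F'$ is at least $\tilde R-O(\sqrt{\Gamma_n(c)})$.

Comparison with $\bmu=\zero$ shows that a minimizer for $F(b)$ has $\|\bmu\|_1\le1/b$ and $\E_{\p^n}L_{\bmu}\le1$. By Hoeffding's inequality, with probability at least $1-n^{-2}$ it also satisfies
\[
\E_{\tilde\p}L_{\bmu}\le1+\frac{\|\btau-\E_{\tilde\p}\Phi_n\|_\infty}{b}\le1+\frac{\sqrt{\log(2mn^2)}}{\theta t_n}\le\log n,
\]
where the last inequality uses \eqref{regime}. On that event, $F'=F(b)$.

Let $F_i'$ be the value of $F'$ when $y_i$ is replaced by an independent copy $y_i'$, and let $\bmu'$ attain $F'$. On $\mathcal B$ we have $0\le L_{\bmu}\le1+2C/b\le\sqrt n$. Hence $F_i'-F'\le L_{\bmu'}(x_i,y_i')/n$ and
\[
\sum_{i=1}^n\E_{y_i'}(F_i'-F')_+^2\le\frac{\E_{\tilde\p}L_{\bmu'}^2}{n}\le\frac{\log n}{\sqrt n}.
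\]
Corollary~3 of \citet{Bou03}, applied to $-F'$, states that a uniform bound $v$ on this sum implies $\Prob\{F'<\E F'-\epsilon\}\le e^{-\epsilon^2/(4v)}$. These probabilities are summable in $n$, and $\tilde R\to\RB$ with probability one. The Borel-Cantelli lemma gives \eqref{vanish}.

\emph{Third step.} For full MRCs along $\mathcal N_1$, the inequality $R(\h_n)\le\Ru_n+o(1)$ follows from \eqref{b-vc} with $\delta=n^{-2}$. In the remaining cases, $\h_n$ has a parameter $\bmu_n$, and we write $f_y(x)=\Phi_n(x,y)^\T\bmu_n$. Let $[\,\cdot\,]$ denote clipping to $[-2,2]$. We first find a function $G$ such that
\begin{equation}\label{minorant}
G(x,y)\le\h_n(y|x)\ \text{ for all }(x,y),\qquad\E_{\p^n}G\ge1-\Ru_n.
\end{equation}

For full and reduced MRCs, let $g_y=[f_y-\nu]$ and
\[
G(\cdot,y)=\min\{(g_y)_+,1\}-\Big(\sum_{y'}(g_{y'})_+-1\Big)_+.
\]
Let $c_x=\sum_y(f_y(x)-\nu)_+$. If $c_x\le1$, then $G(x,y)=(f_y(x)-\nu)_+\le\h_n(y|x)$. This is the case at every training instance, so $\E_{\p^n}G\ge\btau^\T\bmu_n-\nu\ge1-\Ru_n$. The case $c_x>1$ occurs only for reduced MRCs. There, $G(x,y)\le0$ if $f_{y'}(x)-\nu\ge2$ for some $y'$. Otherwise,
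\[
\h_n(y|x)=(g_y(x))_+/c_x\ge(g_y(x))_+-(c_x-1)\ge G(x,y).
\]

For fixed-marginal MRCs, take $G(x,y)=\h_n(y|x)$, which satisfies \eqref{minorant}. It equals $(s^{(y)}-\varphi(\mathbf s))_+$ for $s^{(y)}=\min_{y'}[f_y(x)-f_{y'}(x)]$. Indeed, the rule is unchanged by subtracting $\max_{y'}f_{y'}(x)$ from all scores. After that subtraction $\varphi\ge-1$, so clipping the scores at $-2$ has no effect.

For $\rho>0$, let $\mathcal G_n(\rho)$ be the class of functions $[a+\sum_{j\le D_n}\beta_j\psi_j]$, where $a\in\R$ and, if $n\in\mathcal N_2$, $\sum_j|\beta_j|\le\rho/\ul_n$. By \eqref{vanish}, for all large $n$ each $G(\cdot,y)$ is a fixed bounded Lipschitz function of at most $K^2$ members of $\mathcal G_n(\rho)$. Let $\mathcal H_n(\rho)$ be the class of all the functions $G$ obtained in this way. We use Pollard's inequality \citep[Theorem~9.1]{Gyo02}. If the functions in a class take values in an interval of length $B$, and its empirical $L^1$ covering numbers at radius $\epsilon/8$ are at most $N$, then
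\begin{equation}\label{pollard}
\Prob\Big\{\sup_G|\E_{\p^n}G-\E_{\p^*}G|>\epsilon\Big\}\le8N\exp\Big(-\frac{n\epsilon^2}{128B^2}\Big).
\end{equation}
For $\mathcal H_n(\rho)$ we can take $N=N_0^{K^2}$. Here $N_0$ bounds the covering numbers of $\mathcal G_n(\rho)$ at a radius $2\epsilon'$ that depends only on $\epsilon$ and $K$.

Along $\mathcal N_1$, the class consists of clipped members of a linear space of dimension at most $D_n+1$. Therefore $\log N_0=O(D_n)=o(n)$ \citep[Theorems~9.4 and~9.5]{Gyo02}.

Along $\mathcal N_2$, we use Maurey's sampling argument \citep{Pis81}. The function $\sum_j\beta_j\psi_j$ is the mean of a random element of $\{0\}\cup\{\pm(\rho/\ul_n)\psi_j:j\le D_n\}$. It is thus within $\epsilon'$ in $L^2(\p^n)$ of an average of $s=\lceil r^2n/t_n^2\rceil$ such elements, where $r=\rho/\epsilon'$. By \eqref{regime}, for large $n$ the number of these averages is at most
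\[
\binom{2D_n+s}{s}\le\big(e(1+2t_n^2e^{2t_n^2}/r^2)\big)^s\le e^{3t_n^2s}\le e^{3r^2n+3t_n^2}.
\]
Because of the clipping, we may assume $|a|\le2+C\rho/\ul_n$, and $O(\sqrt n)$ values of $a$ cover this range at radius $\epsilon'$. Hence $\log N_0\le3r^2n+o(n)$.

For each $\epsilon$, a small enough $\rho$ thus makes the bound in \eqref{pollard} summable. By \eqref{minorant} and the Borel-Cantelli lemma, with probability one $R(\h_n)\le1-\E_{\p^*}G\le\Ru_n+\epsilon$ for all large $n$.
\end{proof}

\section{Proof of Theorem~\ref{th-feat}}\label{ap-feat}

\begin{proof}
For (a), take a continuous rule $\h_0$ with $R(\h_0)\le\RB+\epsilon$. If the span is dense, for all large $n$ there is $\bmu$ such that $\Phi_n^\T\bmu$ is uniformly within $\epsilon$ of $\h_0$. Then $\sup_x\varphi(\bmu,x)\le\epsilon$ and $R_{\Phi_n}\le\RB+3\epsilon$.

Continuous random features are i.i.d.\ elements of the separable space $C(\X)$, so with probability one they are dense in the support of their distribution. On that event, a signed measure $\sigma$ that annihilates $1,\psi_1,\psi_2,\ldots$ annihilates $\psi_v$ for almost every $v$. Then $\int k(x,\cdot)\,d\sigma(x)=0$ and $\sigma=0$. Density follows from the Hahn-Banach and Riesz theorems.

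For (b), we identify the first coordinate axis with $\R$. With probability one, the first coordinates $\omega_j$ of the vectors $\mathbf u_j$ are linearly independent over the rationals. By Kronecker's theorem, $\{(\omega_1x,\ldots,\omega_Dx):x\in\R\}$ is then dense modulo $2\pi$ for every $D$. So if $g=a+\sum_{j\le D}\beta_j\psi_j$ is nonnegative on $\R^d$, we have $a\ge\sqrt2\sum_j|\beta_j|$. On the axis, such a $g$ is therefore a nonnegative combination of functions $1-\cos(\omega x+b)$.

Let $N$ be a large power of two. The Rudin-Shapiro polynomial $P$ has degree $N-1$, coefficients $\pm1$, and modulus at most $\sqrt{2N}$ on the unit circle \citep{Rud59}. The polynomial $P(z)(1-z^N)(1-z^{2N})$ has $4N$ coefficients $\pm1$, which sum to zero. Under $\p^*$, let $x$ be uniform on $\{0,\ldots,4N-1\}$, with label $1$ if the coefficient of $z^x$ is $+1$ and label $2$ otherwise. Then $\RB=0$. Let $\E_y$ be the expectation given label $y$, and $\E=(\E_1+\E_2)/2$. With $\zeta=e^{iN\omega}$,
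\[
|\E_1e^{i\omega x}-\E_2e^{i\omega x}|\le\frac{\sqrt{2N}}{2N}|1-\zeta||1-\zeta^2|\le\sqrt{\frac2N}\,|1-\zeta|^2.
\]
The distribution of $x$ has the uniform distribution on $\{0,N\}$ as a convolution factor, so
\[
\E\{1-\cos(\omega x+b)\}\ge1-\frac{|1+\zeta|}2\ge\frac{|1-\zeta|^2}8.
\]
Hence, with $\delta=4\sqrt{2/N}$, every nonnegative $g$ as above satisfies
\begin{equation}\label{ratio}
(1-\delta)\E g\le\E_yg\le(1+\delta)\E g,\qquad y=1,2.
\end{equation}

If $\sup_x\varphi(\bmu,x)\le\nu$, the functions $g_y=1-\Phi_n(\cdot,y)^\T\bmu+\nu$ are nonnegative and $g_1+g_2\ge1$. By \eqref{ratio},
\[
1-\btau_\infty^\T\bmu+\nu=\frac{\E_1g_1+\E_2g_2}2\ge\frac{1-\delta}2\,\E\{g_1+g_2\}\ge\frac{1-\delta}2,
\]
so $R_{\Phi_n}\ge(1-\delta)/2$. If $\bmu,\nu$ are the parameters of a full MRC whose uncertainty set contains $\p^*$, the left hand side is at most $\Ru_n\le1/2$. Then $\E\{g_1+g_2\}\le1/(1-\delta)$. Since $\h_n(y|\cdot)\ge1-g_y$,
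\[
R(\h_n)=\frac{\E_1\h_n(2|x)+\E_2\h_n(1|x)}2\ge1-\frac{\E_1g_2+\E_2g_1}2\ge1-\frac{1+\delta}{2(1-\delta)}.
\]
Both lower bounds exceed $1/2-\epsilon$ for large $N$.
\end{proof}

\section{Proof of Theorem~\ref{th-sharp}}\label{ap-sharp}

Let $\X$ be the Cantor set, identified with $\{0,1\}^{\mathbb N}$. For $M$ a power of two, the first $\log_2M$ digits divide $\X$ into $M$ cells that are both open and closed. A \emph{sign feature on $M$ cells} takes the value $C\sigma^{(u)}$ on cell $u$, where $\bsig$ is uniform on $\{-1,1\}^M$. Under $\p^*$, let $x$ have independent fair digits and let $y$ be independent of $x$, equal to $1$ with probability $1/2+\gamma$ and to $2$ otherwise. Then $\RB=1/2-\gamma$. We write $t_n=\sqrt n\,\ul_n/C$ and first treat a single sample size.

\begin{lemma}\label{lem-over}
For $c>2$ and $\kappa>0$, there are $r_0\ge1$ and $\gamma\in(0,1/2)$ with the following property. Let $M$ be the power of two with $r=n/M\in[r_0,2r_0)$. Draw $N\ge\kappa ne^{ct_n^2}$ sign features on $M$ cells, independently of each other and of the samples. There is an event, whose probability tends to one as $n\to\infty$ uniformly in $N$, on which
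\[
\Ru_n\le\RB-2\gamma,\qquad R(\h_n)\ge\RB+2\gamma^3/3
\]
for every MRC whose scalar features are constant on the cells and include these $N$ features.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $c_1=2(1+\eta)/(1-\eta)<c$. We use three known facts.
\begin{itemize}
\item[(i)] There are $T_\eta,\epsilon_\eta>0$ such that $\Prob\{\mathbf b^\T\bsig>T\|\mathbf b\|_2\}\ge e^{-(1+\eta)T^2/2}$ whenever $\mathbf b\ne\zero$, $T\ge T_\eta$, and $T\|\mathbf b\|_\infty\le\epsilon_\eta\|\mathbf b\|_2$ \citep[Lemma~8.1]{Led91}.
\item[(ii)] If $|\mathbf b|\preceq|\mathbf v|$ and $s>0$, then $\Prob\{|\mathbf b^\T\bsig|>s\}\le2\Prob\{|\mathbf v^\T\bsig|>s\}$ \citep[Theorem~4.4]{Led91}.
\item[(iii)] With probability at least $1-2^{-M}$, an i.i.d.\ sample in $\R^M$ of size at least $A(M/\pi)\log(2/\pi)$ meets every half-space that has probability at least $\pi$ \citep{Blu89}.
\end{itemize}
For a constant $B$ chosen below, let $S(\mathbf v)=\sum_u\min\{|v^{(u)}|,B\}^2$. This function is $2B$-Lipschitz for the L1 norm. If $S(\mathbf v)\ge(1-\eta)n$, apply (i) and (ii) with $b^{(u)}=\min\{|v^{(u)}|,B\}$ and $T=\max\{T_\eta,2t_n/\sqrt{1-\eta}\}$. Since $T=o(\sqrt n)$, for large $n$ and all such $\mathbf v$ we obtain, by symmetry,
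\[
\Prob\{\mathbf v^\T\bsig>2t_n\sqrt n\}\ge\pi_n:=\tfrac12e^{-(1+\eta)T_\eta^2/2}e^{-c_1t_n^2}.
\]
The value $\pi_n$ does not depend on $B$, and $\pi_n^{-1}\log(2/\pi_n)\le A_ce^{ct_n^2}$. We can therefore fix $r_0$, depending only on $c$ and $\kappa$, so that (iii) applies to the $N$ sign vectors. With probability tending to one, for all $\mathbf v\in\R^M$,
\begin{equation}\label{net}
\max_{j\le N}\mathbf v^\T\bsig_j\le2t_n\sqrt n\quad\Longrightarrow\quad S(\mathbf v)<(1-\eta)n.
\end{equation}
We now set $B^2=480r_0^3/\eta$ and $\gamma=\eta/(32B)$.

Let $n_u$ be the number of training instances in cell $u$, and $a^{(u)}=n(\p^n(u,1)-\p^n(u,2))$. With probability tending to one,
\begin{equation}\label{events}
S(\mathbf a)\ge(1-\eta/2)n,\qquad\sum_un_u^2\le3rn,\qquad\p^n(y=1)\le1/2+2\gamma.
\end{equation}
For the first event, $\E(a^{(u)})^2\ge r$, $\E(a^{(u)})^4\le\E n_u^4\le15r^4$, and $\min\{|a|,B\}^2\ge a^2-a^4/B^2$. Hence $\E S(\mathbf a)\ge(1-\eta/4)n$. Changing one sample changes $S(\mathbf a)$ by at most $4B$, so the bounded differences inequality applies. For the second event, the indicators that two samples share a cell are pairwise independent, so the mean and variance of $\sum_un_u^2$ are both at most $2rn$. The third event follows from the law of large numbers.

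Assume \eqref{net} and \eqref{events}. For $\q\in\U$, let $w^{(u)}=n(\q(u,1)-\q(u,2))$. The constraints for labels $1$ and $2$ give $|(\mathbf a-\mathbf w)^\T\bsig_j|\le2n\ul_n/C=2t_n\sqrt n$ for all $j$. So $S(\mathbf a-\mathbf w)<(1-\eta)n$, and hence $\|\mathbf w\|_1\ge\eta n/(4B)=8\gamma n$. The constraints for the constant feature give $\q(y\in\{1,2\})\ge1-2\ul_n$. The rule that chooses in each cell the more likely of labels $1$ and $2$ under $\q$ thus has expected loss
\[
1-\frac{\q(y\in\{1,2\})}2-\frac{\|\mathbf w\|_1}{2n}\le\frac12+\ul_n-4\gamma\le\frac12-3\gamma
\]
for large $n$. The vectors $(\q(u,y))_{u,y}$ with $\q\in\U$ form a polytope, and so do the rules that are constant on cells. The minimax theorem and \eqref{order} give $\Ru_n\le1/2-3\gamma$ for all three forms.

Let $e(u,y)$ be the infimum of $\h_n(y|x)$ over cell $u$, and let $u_i$ be the cell of $x_i$. Then $\frac1n\sum_ie(u_i,y_i)\ge1-\Ru_n$. For full MRCs, this holds because moving each $x_i$ within its cell keeps $\p^n$ in $\U$. For the other forms, it holds because $\h_n$ is constant on cells and $\ell(\h_n,\p^n)\le\Ru_n$. By \eqref{events}, it follows that $\sum_un_ue(u,2)\ge\gamma n$. The Cauchy-Schwarz inequality and $0\le e(u,2)\le1$ then give $\gamma^2n^2\le3rn\sum_ue(u,2)$. Therefore
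\[
R(\h_n)-\RB\ge2\gamma\,\E_{\p^*}\h_n(2|x)\ge\frac{2\gamma}M\sum_ue(u,2)\ge\frac{2\gamma^3}3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-sharp}]
In both cases we choose sample sizes $n_1<n_2<\cdots$ such that the corresponding numbers of cells $M_l$ increase and the event of Lemma~\ref{lem-over} fails at $n_l$ with probability at most $2^{-l}$.

If $\limsup_n\Gamma_n(c)>0$, take $\kappa>0$ with $2\kappa<\limsup_n\Gamma_n(c)$. We also require $\Gamma_{n_l}(c)\ge2\kappa$ and, for $l\ge2$, $D_{n_l}\ge2(D_{n_{l-1}}+M_{l-1})$. Let the first $D_{n_1}$ features be sign features on $M_1$ cells. After position $D_{n_{l-1}}$, list the indicators of the $M_{l-1}$ cells, and fill the positions up to $D_{n_l}$ with independent sign features on $M_l$ cells. The span is dense because it contains all the cell indicators. Lemma~\ref{lem-over} applies at each $n_l$, so with probability one its conclusion holds for all large $l$. By Fubini's theorem, almost every realization of the signs is a fixed sequence of features with the required property.

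If $\limsup_n\Gamma_n(c)=\infty$, take $\kappa=1$. Define $w_1=1/2$ and $w_l=2^{-l}/\max_{l'<l}D_{n_{l'}}$ recursively, choosing each $n_l$ so that $w_l\Gamma_{n_l}(c)\ge2$. A random feature is a sign feature on $M_l$ cells with probability $w_l$, and is the constant $1$ with the remaining probability. The corresponding kernel is
\[
k(x,x')=1-\sum_lw_l+C^2\sum_lw_l\,\mathbb I\{x\text{ and }x'\text{ share one of the }M_l\text{ cells}\}.
\]
It is continuous. It is also characteristic, because $\iint k\,d\sigma\,d\sigma=0$ forces $\sigma$ to vanish on every cell.

Among the first $D_{n_l}$ features, one on more than $M_l$ cells appears with probability at most $D_{n_l}\sum_{l'>l}w_{l'}\le2^{-l}$. The number of sign features on $M_l$ cells is binomial with mean at least $2n_l\exp(ct_{n_l}^2)$. By Chernoff's bound, it is at least $n_l\exp(ct_{n_l}^2)$ with probability at least $1-e^{-n_l/4}$. We apply Lemma~\ref{lem-over} conditionally on the number of cells of each feature, and conclude with the Borel-Cantelli lemma.
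\end{proof}

\end{document}
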